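# Which Multipliers Explore? Exact Regret Rates of the Multiplier Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier bootstrap-based exploration (MBE) fits a reward model to randomly weighted data and acts greedily. It can be run with any model class, but its guarantees have been confined to special models and special weights. We show that one number decides how well it explores. Let $\kappa$ be the largest ratio between the Cramér rate function of the multiplier law and that of $\mathrm{Exp}(1)$. With one pseudo-observation per outcome, the worst-case regret exponent over all finite bandit problems and all realizable model classes is exactly $(1-1/\kappa)_+$. When $\kappa<1$, as for squared Gaussian multipliers, the regret is logarithmic for every class. Gaussian, Poisson and double-or-nothing multipliers have $\kappa=\infty$ and come arbitrarily close to linear regret on two Bernoulli arms. For multi-armed bandits with bounded rewards, we also compute the exponent instance by instance, and the leading constant in the logarithmic regime. It follows that only exponential multipliers attain the Lai–Robbins bound.

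## 1. Introduction

A bandit algorithm has to know how uncertain its reward model is. For most models used in applications, neither a posterior nor a confidence set is available in closed form. Wan, Wei, Kveton and Song (2023) proposed MBE as a general remedy. It multiplies the loss of each observation by a random weight, refits the model, and plays the greedy action. Two pseudo-rewards are added in every round to prevent under-exploration.

Their regret bound covers unstructured bandits, Gaussian weights and heavily weighted pseudo-rewards. They left richer models open, and conjectured that pseudo-rewards could be added more adaptively. They also listed four common weight laws, with no theory for choosing among them. These issues reduce to one question:

*For which multiplier laws does random reweighting explore enough, whatever the model, and what does a wrong choice cost?*

Our answer compares two probabilities: that the data are misleading, and that a bootstrap draw reweights them back to the truth. Exponential multipliers balance the two exactly. The largest imbalance of any other law is an explicit index $\kappa$.

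**Contribution.** We make three contributions.

First, we determine the worst-case regret exponent of MBE over *arbitrary* model classes on finite problems (Theorem 5.1). The class may be non-convex, singular or non-identifiable. Pseudo-observations are added once, before the first round. To our knowledge, this gives the first logarithmic regret bound for bootstrap exploration that assumes nothing about the shape of the class.

Second, we give exact rates in multi-armed bandits (MAB), with or without per-round pseudo-rewards (Theorem 5.2).

Third, we settle how to choose the weights. Only $\mathrm{Exp}(1)$ is asymptotically optimal (Corollary 5.3). The other three common laws fail whenever the pseudo-rewards form a vanishing fraction of the data. For the original Gaussian algorithm, we locate the exact boundary between logarithmic and polynomial regret on Bernoulli bandits (Corollary 5.4).

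**Table 1.** MBE with one pseudo-observation per outcome. All laws have mean one.

| Multiplier law | $\kappa$ | Worst case over model classes | Lai–Robbins optimal |
|---|---|---|---|
| $\mathcal N(1,\sigma^2)$, any $\sigma>0$ | $\infty$ | exponent $1$ | no |
| Poisson, double-or-nothing | $\infty$ | exponent $1$ | no |
| Gamma, shape $k>1$ | $k$ | exponent $1-1/k$ | no |
| $\mathrm{Exp}(1)$ | $1$ | $T^{o(1)}$ | yes |
| Gamma, shape $k<1$, such as $\chi^2_1$ | $k$ | $O(\log T)$ | no |

## 2. Related Work

Bootstrap exploration is widely used with complex learners (Eckles and Kaptein, 2014; Bietti et al., 2021; Gupta et al., 2026). Kveton et al. (2019) and Wan et al. (2023) prove logarithmic regret in MAB when pseudo-rewards make up a large constant fraction of the data. Perturbation methods have also been analyzed in linear and generalized linear models (Wu et al., 2022; Janz et al., 2024). These results give sufficient conditions for particular schemes.

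The closest work concerns exponential weights. With Bernoulli rewards they reproduce Thompson sampling (Osband and Van Roy, 2015; Vaswani et al., 2018), which is asymptotically optimal (Kaufmann et al., 2012). Riou and Honda (2020) prove optimality for bounded rewards, and Baudry et al. (2023) give general sufficient conditions on boundary-crossing probabilities. The "if" part of Corollary 5.3 is therefore known, and the converse is new.

On the negative side, Vaswani et al. (2018) show that Efron's bootstrap can have near-linear regret. Honda and Takemura (2014) show that some priors give Thompson sampling polynomial regret. Fan and Glynn (2021) express the regret tails of UCB algorithms through a ratio of divergences. Our instance-wise exponent has the same form, with the bootstrap's rate function in the denominator. Large deviations of the weighted bootstrap were studied by Barbe and Bertail (1995) and Trashorras and Wintenberger (2014).

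For general models, Gopalan et al. (2014) analyze Thompson sampling with finitely supported priors. Wang and Chen (2018) wait until all relevant posterior samples are close to the truth, and our upper bound adapts this idea. Methods with explicit exploration (Foster and Rakhlin, 2020; Qin and Zhang, 2026) have finite-time minimax bounds for general classes. We do not improve those bounds, and Proposition 5.5 shows that the algorithm studied here cannot match them.

## 3. Preliminary

**Setup.** Contexts $x_t$ are i.i.d. on a finite set, each having positive probability. The agent chooses $A_t$ from a finite set. The mean reward is $f^*(x,a)\in[0,1]$, and
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\Big[\max_a f^*(x_t,a)-f^*(x_t,A_t)\Big].$$

Feedback comes from a finite set $\mathcal Z$ of *sites*. Site $z$ has a finite outcome set and an i.i.d. sequence of outcomes with law $P_z$. The sequences of different sites are independent. Playing $a$ in context $x$ reveals the next outcome of some of the sites in a set $\mathcal Z(x,a)$. Each of these sites is revealed with conditional probability at least $q>0$.

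**Model classes.** A model $f\in\mathcal F$ has values $f(x,a)$ and losses $\mathcal L(f;z,o)$. We assume that $f^*\in\mathcal F$ and that weighted losses attain their minimum over $\mathcal F$. Define
$$D_f(z,o)=\mathcal L(f;z,o)-\mathcal L(f^*;z,o),\qquad e_z(f)=\sum_oP_z(o)D_f(z,o).$$
We require the loss to be *calibrated*: for some $C_0$ and all $f,z,x,a$,
$$\max_oD_f(z,o)^2\le C_0e_z(f),\qquad \big(f(x,a)-f^*(x,a)\big)^2\le C_0\sum_{z\in\mathcal Z(x,a)}e_z(f).\tag{1}$$

Condition (1) does not restrict the shape of $\mathcal F$.

- In contextual bandits, the sites are the pairs $(x,a)$ and the outcomes are rewards in $[0,1]$. The squared loss satisfies (1) with $C_0=4$ for every class of $[0,1]$-valued functions. Continuous rewards can be rounded at random to $\{0,1\}$.
- In semi-bandits, and in cascading bandits with click probabilities below one, the sites are context–item pairs and the same loss works.
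- In multinomial logit bandits, the sites are context–assortment pairs. The log loss satisfies (1) by Pinsker's inequality if the choice probabilities are bounded away from zero.

**Multiplier bootstrap.** The weights are independent copies of $\omega\sim\rho$, with $\mathbb E\omega=1$. Let
$$\Lambda(s)=\log\mathbb Ee^{s\omega},\qquad\Lambda^*(m)=\sup_s\{sm-\Lambda(s)\}.$$
Throughout, $\Lambda$ is finite below some $\bar s\in(0,\infty]$ and infinite above it, and one of the following holds.

- **(L)** $\bar s=\infty$ and $\mathbb P(\omega\le0)>0$.
- **(E)** $\bar s<\infty$, and on $(0,\infty)$ the law $\rho$ has a continuous positive density $g$ with $u^{-1}\log g(u)\to-\bar s$ as $u\to\infty$.

Case (L) contains the Gaussian, Poisson and double-or-nothing laws. Case (E) contains all Gamma laws. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

## 4. The Exploration Index of a Multiplier Law

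### 4.1 Failure of light-tailed multipliers

A single pair of pseudo-rewards gives every arm a positive chance of being pulled. The chance can still be far too small.

**Example 1.** Take two Bernoulli arms with means $\mu_1>\mu_2$ and double-or-nothing weights. Give each arm one pseudo-reward $0$ and one pseudo-reward $1$. With probability $(1-\mu_1)^n$, the first $n$ rewards of arm 1 are zero. Its estimate then reaches a level $y$ only if at most $1/y$ of these zeros are kept, which has probability at most $(n+1)^{1/y}2^{-n}$. For $\mu_1<1/2$, the accident is exponentially more likely than its repair. Lemma B.3 turns this into
$$\mathrm{Reg}_T\ge T^{1+\log_2(1-\mu_1)-o(1)},$$
which is about $T^{0.85}$ when $\mu_1=0.1$.

### 4.2 Main algorithm

> **Algorithm 1: MBE with initial pseudo-observations**
>
> Start the dataset with one copy of every site–outcome pair $(z,o)$. In each round $t$:
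>
> 1. Draw a fresh weight $\omega_l\sim\rho$ for every data point $(z_l,o_l)$.
> 2. Compute $\hat f\in\arg\min_{f\in\mathcal F}\sum_l\omega_l\mathcal L(f;z_l,o_l)$.
> 3. Play $A_t\in\arg\max_a\hat f(x_t,a)$ and append the revealed observations.

Only the total weight of each pair $(z,o)$ matters. For Gamma multipliers this total is again Gamma, so the cost of drawing the weights does not grow with $t$.

To extend Example 1, let $\varphi(m)=m-1-\log m$. An empirical distribution $\hat P$ with full support satisfies
$$\mathrm{KL}(\hat P\|P)=\sum_o\hat P(o)\,\varphi\big(P(o)/\hat P(o)\big).$$
Thus an outcome whose probability is $m$ times its observed frequency costs $\varphi(m)$ in log-probability per observed copy. The bootstrap repairs the error by giving those copies average weight $m$, which costs $\Lambda^*(m)$ per copy. We define the *exploration index*
$$\kappa=\sup_{m>0,\ m\ne1}\frac{\Lambda^*(m)}{\varphi(m)}.$$

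Letting $m\to\infty$ shows that $\kappa\ge\bar s$, so $\kappa=\infty$ in case (L). The Gamma law with shape $k$ has $\Lambda^*=k\varphi$, so $\kappa=k$. By convex duality,
$$\kappa\le1\iff\mathbb Ee^{s\omega}\ge\frac1{1-s}\ \text{ for all }s<1.\tag{2}$$

### 4.3 MAB and other pseudo-reward schedules

In MAB, each data point of an arm has a value $r_l$, a scale $c_l$ and a multiplier $\omega_l$. Real rewards have scale one. The arm's estimate is
$$\overline Y=\frac1W\sum_lc_l\omega_lr_l,\qquad W=\sum_lc_l\omega_l,$$
with $\overline Y=+\infty$ if $W\le0$. The agent pulls an arm with the largest estimate. We consider three schedules.

- **Per-round, $\lambda>0$.** Every real reward comes with pseudo-rewards $0$ and $1$ of scale $\lambda$, as in Wan et al. (2023).
- **One-shot, $\lambda=0$.** Each arm has a single pseudo-reward $0$ and a single pseudo-reward $1$, both of scale one.
- **Sparse.** An arm with $n$ rewards has finitely many pseudo-rewards in $\{0,1\}$, including at least one $1$. They may depend on that arm's rewards. Their scales lie in $(0,1]$ and sum to at most $b(n)=o(n)$.

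The one-shot schedule is sparse. With Bernoulli rewards it is Algorithm 1 for $\mathcal F=[0,1]^K$ and the squared loss, apart from clipping and the value assigned when $W\le0$.

## 5. Regret Analysis

Asymptotic statements are for a fixed problem as $T\to\infty$. Call a problem *self-revealing* if each context has a unique optimal action and the following holds for some $\varepsilon>0: every $f$ with $e_z(f)\le\varepsilon$ at all sites of optimal actions has only optimal greedy actions.

**Theorem 5.1 (all model classes).** *Let $\alpha=(1-1/\kappa)_+$.*

*(a) For every problem and model class of Section 3, Algorithm 1 has $\mathrm{Reg}_T\le T^{\alpha+o(1)}$. If $\kappa<1$, then $\mathrm{Reg}_T=O(\log T)$, and $\mathrm{Reg}_T=O(1)$ on self-revealing problems.*

*(b) For every $\alpha'\in(0,\alpha)$, there is a two-armed Bernoulli bandit on which Algorithm 1, with $\mathcal F=[0,1]^2$ and the squared loss, has $\mathrm{Reg}_T\ge T^{\alpha'}$ for all large $T$. The same holds under every sparse schedule.*

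At the level of exponents, no model class is harder for the bootstrap than two Bernoulli arms. By (2), regret is subpolynomial on all problems exactly when the moment generating function of $\rho$ dominates that of $\mathrm{Exp}(1)$. This also decides the conjecture of Wan et al. for sparse schedules. Under (2), one pseudo-observation per outcome suffices. Otherwise no sparse schedule does.

We next give instance-wise rates. For a law $G$ on $[0,1]$ and $y\in(0,1)$, define
$$\Lambda_G(\theta)=\int\Lambda\big(\theta(r-y)\big)\,G(dr)+\Lambda\big(\lambda\theta(1-y)\big)+\Lambda(-\lambda\theta y).$$
Let $\Theta=[0,\infty)$ if $\lambda>0$, and $\Theta=[0,\bar s/(1-y))$ if $\lambda=0$. Put
$$J(G,y)=\sup_{\theta\in\Theta}\{-\Lambda_G(\theta)\},\qquad J_0=\sup_{s\ge0}\{-\Lambda(-s)-2\Lambda(-\lambda s)\},\qquad I=\min\{J,J_0\}.$$
The positive constant $J_0$ is the rate of the event $W\le0$.

**Theorem 5.2 (exact rates in MAB).** *Let the arms have laws $P_k$ on $[0,1]$ with means $1>\mu_1>\mu_2\ge\dots\ge\mu_K$ and $\mu_2>0$. Fix $\lambda\ge0$ and let $y_k=(\mu_k+\lambda)/(1+2\lambda)$. Suppose that no arm has an atom at $y_1$ or $y_2$. Define*
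$$\gamma=\inf_{G:\ I(G,y_2)>0}\frac{\mathrm{KL}(G\|P_1)}{I(G,y_2)}.$$
*Then $\mathrm{Reg}_T=T^{(1-\gamma)_++o(1)}$. For $k\ge2$, the number $N_k(T)$ of pulls of arm $k$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}\ge\frac1{I(P_k,y_1)}>0.$$
*If $\gamma>1$, the limit exists and equals $1/I(P_k,y_1)$.*

In the next two results, Bernoulli bandits have means in $(0,1)$ and a unique best arm.

**Corollary 5.3 (uniqueness).** *The Lai–Robbins (1985) limit $\mathbb EN_k(T)/\log T\to1/\mathrm{kl}(\mu_k,\mu_1)$ holds for all suboptimal arms of every Bernoulli bandit if and only if $\lambda=0$ and $\rho=\mathrm{Exp}(1)$.*

**Corollary 5.4 (the Gaussian algorithm).** *Let $\rho=\mathcal N(1,\sigma^2)$, $\lambda\ge1/2$ and $\nu=\sigma^2(1+2\lambda^2)$. If $\nu\ge1$, the regret is logarithmic on every Bernoulli bandit. If $\nu<1$, the supremum of the regret exponent over Bernoulli bandits is $1-\nu$. Both statements also hold if the plain ratio is used when $W<0$, as in Wan et al. (2023).*

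The constants in Theorem 5.1(a) depend on the problem, and they cannot be made polynomial in its size.

**Proposition 5.5.** *For each $\rho$ there is $c>0$ with the following property. For all large $K$, some $K$-armed Bernoulli bandit and realizable class give Algorithm 1, with the squared loss, $\mathrm{Reg}_T\ge T/8$ for all $T\le e^{cK}$.*

**Technical challenges.** Optimism is not available for an arbitrary class, because a wrong model can win by fitting noise at heavily sampled sites. We therefore require the weighted counts to match the truth at *every* site, to within a small multiple of $\sqrt n$. Since $n$ can be as large as $T$, the usual $e^{o(n)}$ error of large deviation theory is too crude. Even a polynomial factor in $n$ would change the exponent. Lemma C.1 gives a local bound with a constant prefactor that covers central, moderate and large deviations, including outcomes that have never been observed.

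**Tuning parameters.** The MAB experiments of Wan et al. use $\lambda=0.5$ with $\sigma^2\in\{0.5,1,1.5\}$. By Corollary 5.4, the last two settings have logarithmic regret on all Bernoulli bandits, although they lie far outside the range of the original theorem. The first has worst-case exponent $1/4$. For an unfamiliar model class, $\chi_1^2$ weights have $\kappa=1/2$ and need no tuning.

## 6. Conclusion

The worst-case growth of regret under the multiplier bootstrap is set by one comparison with the exponential law. That law lies on the boundary of subpolynomial regret, and it is the only asymptotically optimal choice.

Several questions remain. Theorem 5.1 assumes finite problems and exact loss minimization. Its lower bound does not cover pseudo-rewards that outweigh real observations or depend on the clock. We have also not treated fixed ensembles. In view of Proposition 5.5, it would be useful to characterize the classes with a polynomial burn-in.

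## A. Main Proof

This appendix proves the results of Section 5. Appendix B bounds the regret components in MAB, and Appendix C contains the probability estimates.

**Notation.** Positive constants $c,C$ may change from line to line and never depend on $n,t,T$. We use the theorems of Cramér, Gärtner–Ellis and Sanov as stated in Dembo and Zeitouni (1998, Theorem 2.2.3, Corollary 2.2.19, Theorems 2.3.6 and 6.2.10). Laws on $[0,1]$ carry the weak topology.

In MAB we use three further quantities:

- $Q_{k,n}(y)$ is the probability that arm $k$ has estimate at least $y$, given its first $n$ rewards.
- $V(y)$ is the total number of rounds, over an infinite horizon, in which all estimates are below $y$.
- $U_k(y)$ is the number of rounds $t\le T$ in which arm $k$ is pulled with estimate at least $y$.

### A.1 Proof of Theorem 5.1(a)

We may assume $\kappa<\infty$, so that (E) holds. Fix $\beta\in(0,1/\kappa)$ and $\kappa'\in(\kappa,1/\beta)$. Let $\Delta$ be the smallest positive suboptimality gap.

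**Step 0: A basic inequality.** In a given round, let $n_z$ be the number of real observations at $z$. Let $W_{z,o}$ be the total weight of $(z,o)$, and set
$$\xi_z=\sum_o\big|W_{z,o}-(n_z+1)P_z(o)\big|.$$
The fit satisfies $\sum_{z,o}W_{z,o}D_{\hat f}(z,o)\le0$. Writing $e_z=e_z(\hat f)$ and using (1), we obtain
$$\sum_z(n_z+1)e_z\le\sum_z\xi_z\sqrt{C_0e_z}.\tag{3}$$
Condition (1) also gives $0\le e_z\le C_0$.

**Step 1: Faithful draws.** Call the weights *faithful* if, for all $z,o$,
$$\big|W_{z,o}-(n_z+1)P_z(o)\big|\le\delta\sqrt{n_z+1}.$$
Then (3) and Cauchy–Schwarz give $\sum_z(n_z+1)e_z\le C\delta^2$, with $C$ independent of $\delta$. Fix $\delta$ so small that, by (1), every value of $\hat f$ has error below $\Delta/2$. A faithful draw then leads to an optimal action in every context.

**Step 2: The probability of a faithful draw.** Let $d(m,v)=v-m+m\log(m/v)$, with $d(0,v)=v$. This function is convex and positively homogeneous, hence subadditive. Let $n_{z,o}$ count the real observations of $(z,o)$. Let $K_{z,n}$ be the relative entropy, with respect to $P_z$, of the empirical law of the first $n$ outcomes at $z$, and put $K_{z,0}=0$. Summing over outcomes with $P_z(o)>0$,
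$$\sum_od\big(n_{z,o}+1,(n_z+1)P_z(o)\big)\le n_zK_{z,n_z}+\sum_od\big(1,P_z(o)\big).$$

Given the history, the $W_{z,o}$ are independent sums of $n_{z,o}+1$ multipliers. If $P_z(o)>0$, apply Lemma C.1. If $P_z(o)=0$, it suffices that one multiplier lies in $[-\delta,\delta]$, which has positive probability. The conditional probability $p_t$ of a faithful draw in round $t$ therefore satisfies
$$p_t\ge c\exp\Big(-\kappa'\sum_zn_zK_{z,n_z}\Big).$$

The outcome sequences are independent, and $\beta\kappa'<1$. Lemma C.2 thus gives $\mathbb E\max_{s\le t}p_s^{-\beta}\le C(\log t)^{|\mathcal Z|}$. By Markov's inequality, for large $t$,
$$\mathbb P\Big(\min_{s\le t}p_s<\frac{\log^3t}{t}\Big)\le C(\log t)^Ct^{-\beta}.\tag{4}$$

**Step 3: Optimal actions are observed.** Fix a large $t$. Call a context *covered* if it has an optimal action all of whose sites have at least $\log^2t$ observations. Call a round *productive* if it reveals a site with fewer than $\log^2t$ observations. The number $N$ of productive rounds before $t$ is at most $|\mathcal Z|\lceil\log^2t\rceil$.

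Let $\pi_s$ be the conditional probability that round $s$ is productive. While some context is uncovered, Step 1 gives $\pi_s\ge cp_s$. The exponential supermartingale for indicator variables gives
$$\mathbb E\exp\Big((1-e^{-1})\sum_{s<t}\pi_s-N\Big)\le1.$$
If some context is uncovered at time $t$ and the event in (4) fails, the exponent is at least $c\log^3t$. Hence
$$\mathbb P(\text{some context is uncovered at }t)\le C(\log t)^Ct^{-\beta}+Ct^{-2}.\tag{5}$$

**Step 4: Aggregating results.** Apply Hoeffding's inequality to the counts, with a union bound over $n_z\le t$, and Bernstein's inequality to the weights. With probability at least $1-Ct^{-2}$, every site has
$$\xi_z\le C\big(\sqrt{(n_z+1)\log t}+\log t\big).$$
Together with (3) and $e_z\le C_0$, this gives
$$\sum_z(n_z+1)e_z\le C\log t.\tag{6}$$

By (1) and (6), there is $C_1$ such that an action has value error below $\Delta/2$ whenever all its sites have at least $C_1\log t$ observations. Suppose that $t$ is large, (6) holds, and all contexts are covered. Then a suboptimal action can be played only if one of its sites has fewer than $C_1\log T$ observations. Each such play reveals that site with probability at least $q$. The expected number of these plays is therefore at most $|\mathcal Z|\lceil C_1\log T\rceil/q$. With (5),
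$$\mathrm{Reg}_T\le C\log T+C\sum_{t=2}^T(\log t)^Ct^{-\beta}.$$

If $\kappa\ge1$, let $\beta\uparrow1/\kappa$. If $\kappa<1$, choose $\beta>1$, so that the sum converges. Finally, in a self-revealing problem, (6) and coverage give $e_z\le C/\log t$ at all sites of optimal actions. For large $t$ the action is then optimal, so the term $C\log T$ can be replaced by a constant. ∎

### A.2 Proof of Theorem 5.2

Lemmas C.3(a) and C.4(a) imply that $I(G,y)$ is bounded uniformly over $G$ and $y\le\bar y$, for each $\bar y<1$. Also $I(P_k,y)>0$ for $y>y_k$, because then $\Lambda_{P_k}'(0)<0$.

**Step 1: Underestimation of the best arm.** Fix $\beta\in(0,1]$ with $\beta<\gamma$. We claim that some $y\in(y_2,y_1)$ satisfies
$$\sum_n\mathbb E\big(Q_{1,n}(y)^{-1}-1\big)^\beta<\infty.\tag{7}$$

Each term is finite by Lemma C.4(a). Let $G_n$ be the empirical law of the first $n$ rewards of arm 1. The space of laws is compact, and $Q_{1,n}$ is nonincreasing in $y$. It therefore suffices to find, for each $G$, a neighborhood $\mathcal U$ and a level $y>y_2$ for which the contribution of $\{G_n\in\mathcal U\}$ decays exponentially.

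- If $G=P_1$, use Lemma C.3(b).
- If $\mathrm{KL}(G\|P_1)=\infty$, Sanov's theorem and lower semicontinuity make the decay rate of $\mathbb P(G_n\in\mathcal U)$ arbitrarily large for small $\mathcal U$. Lemma C.4(a) finishes this case.
- Otherwise $G\ll P_1$, so $G(\{y_2\})=0$, and $\beta I(G,y_2)<\mathrm{KL}(G\|P_1)$. For any $\eta>0$, Sanov's theorem and Lemma C.4(b) bound the contribution, for suitable $\mathcal U,y$ and large $n$, by $\exp\{-n[\mathrm{KL}(G\|P_1)-\beta I(G,y_2)-2\eta]\}$. Take $\eta$ small.

This proves (7). Lemma B.1 and the inequality $\min\{u,T\}\le T^{1-\beta}u^\beta$ now give
$$\mathbb E\min\{V(y),T\}\le CT^{1-\beta}.\tag{8}$$

**Step 2: The exponent.** Every suboptimal pull is counted by $V(y)$ or by some $U_k(y)$ with $k\ge2$. Lemma B.2 and (8) give $\mathrm{Reg}_T\le CT^{1-\beta}+C\log T$. This proves the upper bound, which is trivial if $\gamma=0$. For $\gamma<1$, the lower bound is Lemma B.3. For $\gamma\ge1$, it follows from Step 3.

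**Step 3: Lower bound on the constant.** Fix $k\ge2$, $i>I(P_k,y_1)$ and $\eta\in(0,1)$. By Lemma C.4 and the almost sure convergence of empirical laws, there are $y\in(y_1,1)$ and a random $\zeta>0$ such that $Q_{k,n}(y)\ge\zeta e^{-ni}$ for all $n$.

Put $n_T=(1-\eta)\log T/i$. Consider the rounds in which all estimates are below $y$ and arm $k$ has at most $n_T$ pulls. By Lemma B.1, their expected number given the reward sequences is at most $C\zeta^{-1}T^{1-\eta}$. The number of rounds up to $T$ in which some estimate reaches $y$ is $\sum_jU_j(y)$. Its expectation is $O(\log T)$ by Lemma B.2.

If $N_k(T)\le n_T$, these two kinds of rounds cover the whole horizon. Hence $\mathbb P(N_k(T)\le n_T)\to0$. Let $\eta\downarrow0$ and $i\downarrow I(P_k,y_1)$.

**Step 4: Upper bound on the constant.** Let $\gamma>1$ and take $y$ from Step 1 with $\beta=1$, so that $\mathbb EV(y)<\infty$. For $0<i<I(P_k,y_1)$, Lemma B.2 gives $y'<y_1$ with $\mathbb EU_k(y')\le\log T/i+O(1)$.

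The number of pulls of arm $k$ not counted by $U_k(y')$ is at most $V(y')$. It is also at most $V(y)+U_k(y)$. Therefore
$$N_k(T)\le U_k(y')+V(y)+\big(U_k(y)-C\log T\big)_++\min\{V(y'),C\log T\}.$$
For large $C$, the second and third terms have bounded expectation. Since $V(y')<\infty$ almost surely, dominated convergence shows that the last term has expectation $o(\log T)$. Let $i\uparrow I(P_k,y_1)$. ∎

### A.3 Proof of Theorem 5.1(b)

We first check that $Q_{k,n}(y)>0$ for $y\in(0,1)$, both for $\overline Y$ and for the minimizer over $[0,1]$. Under (E), give a pseudo-reward $1$ a large weight. Under (L), give every $1$ a positive weight and every $0$ a nonpositive weight. The loss is then strictly decreasing on $[0,1]$, and $\overline Y\ge1$. So Lemma B.3 applies to both estimates, with $\lambda=0$.

Choose $\kappa'\in(1,\kappa)$ with $1-1/\kappa'>\alpha'$. There are $m>0$ with $m\ne1$, and $s<\bar s$, such that
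$$sm-\Lambda(s)>\kappa'\varphi(m).$$
Since $\Lambda(s)\ge s$, the numbers $s$ and $m-1$ have the same sign. For small $\varepsilon>0$, put
$$(x,\mu_2)=\begin{cases}(\varepsilon,\ m\varepsilon),&m>1,\\(1-\varepsilon,\ 1-m\varepsilon),&m<1,\end{cases}\qquad G=\mathrm{Bernoulli}(x).$$
In both cases $\theta=|s|$ lies in $\Theta$ and gives
$$J(G,\mu_2)\ge-\varepsilon\Lambda\big(s(1-m\varepsilon)\big)-(1-\varepsilon)\Lambda(-sm\varepsilon)=\varepsilon\big(sm-\Lambda(s)\big)+o(\varepsilon).$$

Also $\mathrm{kl}(x,\mu_2)=\varepsilon\varphi(m)+o(\varepsilon)$, and $J_0>0$ does not depend on $\varepsilon$. Hence $I(G,\mu_2)>\kappa'\,\mathrm{kl}(x,\mu_2)$ for small $\varepsilon$. Take $\mu_1>\mu_2$ so close to $\mu_2$ that $I(G,\mu_2)>\kappa'\,\mathrm{kl}(x,\mu_1)$. Lemma B.3 then gives $\mathrm{Reg}_T\ge T^{1-1/\kappa'-o(1)}$. ∎

### A.4 Proofs of the corollaries

Write $J(x,y)$ and $I(x,y)$ when $G=\mathrm{Bernoulli}(x)$. Only such laws, with $x<\mu_2$, contribute to $\gamma$. For these, convexity of $\mathrm{kl}(x,\cdot)$ gives
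$$\mathrm{kl}(x,\mu_2)\le\frac{\mu_2-x}{\mu_1-x}\,\mathrm{kl}(x,\mu_1)\le\frac{\mu_2}{\mu_1}\,\mathrm{kl}(x,\mu_1).\tag{9}$$

**Corollary 5.3.** Let $\rho=\mathrm{Exp}(1)$, $\lambda=0$ and $x<\mu$. The objective defining $J(x,\mu)$ is
$$h(\theta)=x\log\big(1-\theta(1-\mu)\big)+(1-x)\log(1+\theta\mu).$$
Its supremum over $\Theta$ is $\mathrm{kl}(x,\mu)$, and $J_0=\infty$. By (9), $\gamma>1$, so Theorem 5.2 gives the Lai–Robbins limit.

Conversely, suppose that the limit always holds. Theorem 5.2 then forces $I(\mu_2,y_1)\ge\mathrm{kl}(\mu_2,\mu_1)$. If $\lambda>0$, then $y_1\le(1+\lambda)/(1+2\lambda)$, so the left side is bounded. The right side diverges as $\mu_1\to1$. Hence $\lambda=0$.

Section A.3 now gives $\kappa\le1$. By (2), $-\Lambda_G\le h$. For $0<x<\mu$, the function $h$ is strictly concave, with maximizer $\theta^*=(\mu-x)/(\mu(1-\mu))$. Since $J(x,\mu)\ge h(\theta^*)$, any maximizing sequence for $J$ converges to $\theta^*$. Lower semicontinuity of $\Lambda$ then forces equality in (2) at both $\theta^*(1-\mu)$ and $-\theta^*\mu$. Taking $\mu=1/2$ and varying $x$ shows that $\Lambda(s)=-\log(1-s)$ on $(-1,1)$. Thus $\rho=\mathrm{Exp}(1)$. ∎

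**Corollary 5.4.** Let $0\le x<\mu<1$ and $y=(\mu+\lambda)/(1+2\lambda)$. Put
$$u=\mu-\tfrac12,\quad v=x-\tfrac12,\quad a=\frac1{1+2\lambda}\le\frac12,\quad b=\frac a{1+2\lambda^2}\le\frac13.$$
Substituting $\Lambda(s)=s+\sigma^2s^2/2$ gives
$$J(x,y)=\frac{(\mu-x)^2}{2\nu B},\qquad B=\tfrac14+a^2u^2-2buv,\qquad J_0=\frac1{2\nu a^2}.$$
If $uv\le0$, then $a^2(u-v)^2<1/4\le B$. If $uv>0$, then $a^2(u-v)^2\le1/16<1/12\le B$. In both cases $J<J_0$, so $I=J$.

The event $W\le0$ is therefore exponentially negligible, and Lemma C.4(b) holds for the plain ratio when $G$ is Bernoulli. Lemma C.4(a) is needed here only for positivity, which is clear for Gaussian weights. Thus Theorem 5.2 applies to both conventions.

Let $m=(2\mu+x)/3$. Since $(2u+v)^2/9\ge2buv$, we have $B\ge m(1-m)$. Jensen's inequality gives
$$\mathrm{kl}(x,\mu)=\int_x^\mu\frac{t-x}{t(1-t)}\,dt\ge\frac{(\mu-x)^2}{2m(1-m)}\ge\nu J(x,y).$$
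With (9), this shows that $\gamma>\nu$ on every instance. For $\mu_2=1/2$, we have $J(x,y_2)=2(1/2-x)^2/\nu$. Letting $\mu_1\downarrow1/2$ and then $x\uparrow1/2$ shows that the infimum of $\gamma$ over instances is $\nu$. ∎

### A.5 Proof of Proposition 5.5

Let $f^*=(3/4,1/2,\dots,1/2)$ and
$$\mathcal F=\{f^*\}\cup\big(\{0\}\times[1/4,3/4]^{K-1}\big).$$
Only $f^*$ selects arm 1. Until that arm is pulled, the loss advantage of $f^*$ there is at most $|\omega|+|\omega'|$, for two independent multipliers.

Consider an arm $k\ge2$ with $n$ data points, including the pseudo-observations. Moving its value from $1/2$ to $1/2+h$ lowers the loss by $hX-h^2W$, where $X=W_{k,1}-W_{k,0}$ and $W=W_{k,1}+W_{k,0}$. Whatever the data,
$$\mathbb EX^2\ge n\operatorname{Var}(\omega),\qquad\mathbb EX^4\le C(\mathbb EX^2)^2,\qquad\mathbb E|W|\le Cn.$$
By the Paley–Zygmund and Markov inequalities, $|X|\ge c\sqrt n$ and $|W|\le Cn$ hold together with probability at least $c$. On that event, taking $h$ to be a small multiple of $\operatorname{sign}(X)/\sqrt n$ lowers the loss by a positive constant. All these constants depend only on $\rho$.

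The best gains of the $K-1$ arms are nonnegative and conditionally independent. Their sum exceeds $|\omega|+|\omega'|$ except with probability $Ce^{-cK}$. After decreasing $c$, a union bound shows that arm 1 is not pulled in the first $e^{cK}$ rounds, with probability at least $1/2$. Each such round costs $1/4$. ∎

## B. Lemmas on Bounding Regret Components

These lemmas hold for per-round and sparse schedules, with $\lambda=0$ in the sparse case. They allow clipping and any arm-wise value when $W\le0$, provided that $Q_{k,n}(y)>0$ for all $y\in(0,1)$. The first two follow the decomposition of Agrawal and Goyal (2013) and Kveton et al. (2019).

**Lemma B.1.** *Given the reward sequences, the expected number of rounds in which arm $k$ has $n$ pulls and all estimates are below $y$ is at most $Q_{k,n}(y)^{-1}-1$. If $y<y_k$, the sum $Z_k(y)$ of these bounds over $n$ is almost surely finite, and so is $V(y)$.*

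*Proof.* Consider the rounds in which arm $k$ has $n$ pulls and all other estimates are below $y$. In each, arm $k$ independently reaches $y$ with probability $Q_{k,n}(y)$. The first success causes a pull, so the number of failures is dominated by a geometric variable with the stated mean. Finiteness follows from the strong law of large numbers and Lemma C.3(b). ∎

**Lemma B.2.** *If $0<i<I(P_k,y)$, there is $y'<y$ with $\mathbb E(U_k(y')-\log T/i)_+=O(1)$. The same bound holds for $U_k(y)$.*

*Proof.* Take $y'$ from Lemma C.3(a). The expected number of $n$ with $Q_{k,n}(y')>e^{-ni}$ is finite, and each accounts for at most one pull. At most $1+\log T/i$ pulls have $n\le\log T/i$. In every remaining round, the estimate reaches $y'$ with probability at most $1/T$. Finally, $U_k(y)\le U_k(y')$. ∎

**Lemma B.3.** *If $D=\mathrm{KL}(G\|P_1)<\infty$ and $0<i<I(G,y_2)$, then $\mathrm{Reg}_T\ge T^{1-D/i-o(1)}$.*

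*Proof.* Take $y<y_2$ from Lemma C.3(a). Put $n=\lceil\log(4T)/i\rceil$ and $n'=n+\lceil\sqrt n\rceil$. Let $E$ be the event that $Q_{1,m}(y)\le1/(4T)$ for all $m\in[n,n']$. It depends only on the first $n'$ rewards of arm 1. Under i.i.d. sampling from $G$, its probability tends to one. The data processing inequality gives
$$n'D\ge(1-o(1))\log\frac1{\mathbb P(E)}-\log2,$$
so $\mathbb P(E)\ge T^{-D/i-o(1)}$.

Condition on $E$. With probability at least $3/4$, arm 1 does not reach $y$ in any round up to $T$ while its count lies in $[n,n']$. By Lemma B.1, the probability that $V(y)>\sqrt n$ is at most $\mathbb E\min\{1,Z_2(y)/\sqrt n\}$, since $Z_2(y)$ is independent of $E$. This bound tends to zero.

Suppose both favorable events occur. Each pull of arm 1 at a count in $[n,n']$ is then counted by $V(y)$, so $N_1(T)\le n'$. For large $T$, we conclude that
$$\mathrm{Reg}_T\ge\tfrac12\,\mathbb P(E)(\mu_1-\mu_2)(T-n').\qquad∎$$

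## C. Technical Lemmas

**Lemma C.1 (local lower bound).** *Assume (E), and fix $\kappa'>\kappa$, $p\in(0,1]$ and $\delta>0$. Let $S_m$ be a sum of $m$ independent multipliers. There is $c>0$ such that, for all $1\le m\le n$,*
$$\mathbb P\big(|S_m-np|\le\delta\sqrt n\big)\ge c\,e^{-\kappa'd(m,np)}.$$

*Proof.* The probability is positive for each $(m,n)$. If the claim fails, its ratio to $e^{-\kappa'd(m,np)}$ tends to zero along a sequence with $n\to\infty$ and $m/n\to x\in[0,1]$. We rule out each value of $x$, using $d(m,v)=m\varphi(v/m)$.

*Case $x=0$.* Fix a small $\varepsilon>0$. By Markov's inequality, $|S_{m-1}|\le\varepsilon n$ with probability tending to one. By (E), the last multiplier then lands within $\delta$ of $np-S_{m-1}$ with probability at least $e^{-n\bar s(p+\varepsilon)-o(n)}$. Since $\bar s\le\kappa$ and $d(m,np)/n\to p$, the ratio tends to infinity.

*Case $x\notin\{0,p\}$.* Cramér's theorem and $\Lambda^*\le\kappa\varphi$ give
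$$\mathbb P\big(S_{m-1}/n\in(p-3\varepsilon,p-\varepsilon)\big)\ge e^{-n\kappa d(x,p-2\varepsilon)-o(n)}.$$
The last multiplier fills the remaining gap, to within $\delta$, with probability at least $e^{-3\varepsilon\bar sn-o(n)}$. Since $d(x,p)>0$, the ratio tends to infinity for small $\varepsilon$.

*Case $x=p$.* Now $u=np/m\to1$. Choose $\theta$ with $\Lambda'(\theta)=u$, so that $|\theta|=O(|u-1|)$. Exponential tilting gives
$$\mathbb P\big(|S_m-np|\le\delta\sqrt n\big)\ge e^{-m\Lambda^*(u)-|\theta|\delta\sqrt n}\;\mathbb P_\theta\big(|S_m-np|\le\delta\sqrt n\big).$$
The last factor has a positive limit by Lyapunov's central limit theorem. We have $m\Lambda^*(u)\le\kappa d(m,np)$, and
$$|\theta|\delta\sqrt n\le C\sqrt{d(m,np)}\le(\kappa'-\kappa)\,d(m,np)+C.$$
So the ratio is bounded away from zero. ∎

**Lemma C.2.** *Let $\hat P_n$ be the empirical law of $n$ i.i.d. draws from a law $P$ on $k$ points. Put $K_n=\mathrm{KL}(\hat P_n\|P)$ and $K_0=0$. For $\beta\in(0,1)$ and $t\ge2$,*
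$$\mathbb E\max_{n\le t}e^{\beta nK_n}\le C\log t.$$

*Proof.* R. Agrawal (2020) proves that $\mathbb Ee^{bnK_n}\le(1-b)^{-(k-1)}$ for all $n$ and $b\in[0,1)$. We combine this with the reverse martingale method of Manole and Ramdas (2023).

Choose $r>1$ with $\beta r^2<1$. For an integer $a\ge1$, the sequence $Y_n=e^{\beta raK_n}$ is a convex function of the reverse martingale $\hat P_n$. Doob's inequality gives
$$\mathbb E\max_{a\le n\le ra}e^{\beta nK_n}\le\mathbb E\sup_{n\ge a}Y_n\le\frac r{r-1}\big(\mathbb Ee^{\beta r^2aK_a}\big)^{1/r}\le C.$$
The integers in $[1,t]$ are covered by $O(\log t)$ such blocks. ∎

The last two lemmas concern a single arm with $n$ rewards and tail probability $Q_n(y)$. Write $S=\sum_lc_l\omega_l(r_l-y)$. When $W>0$, the estimate is at least $y$ exactly when $S\ge0$.

**Lemma C.3 (concentration).** *Use a per-round or sparse schedule, with any value assigned when $W\le0$.*

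*(a) Let the rewards be i.i.d. from $G$, and let $0<i<I(G,y)$. There is $y'\in(0,y)$ such that $Q_n(y')\le e^{-ni}$ with probability at least $1-Ce^{-cn}$.*

*(b) Let $y<(\mu+\lambda)/(1+2\lambda)$. There is $\varepsilon>0$ such that, for large $n$, $1-Q_n(y)\le e^{-cn}$ whenever the sample mean is at least $\mu-\varepsilon$.*

*Proof.* Convexity gives $\Lambda(cs)\le c\Lambda(s)$ for $c\in[0,1]$. Sparse pseudo-rewards therefore contribute at most $o(n)$ to each log moment generating function below. In particular, Chernoff's bound gives $\mathbb P(W\le0)\le e^{-nj}$ for each $j<J_0$ and large $n$.

For (a), choose $\theta\in\Theta$ with $-\Lambda_G(\theta)>i$. Shrinking $\theta$ slightly preserves this inequality. It also keeps every argument of $\Lambda$ strictly below $\bar s$, for the pseudo-rewards and uniformly on the support of $G$. By continuity, both properties persist when $y$ is replaced by a nearby $y'<y$. Apply Chernoff's bound to $S$, and Hoeffding's inequality to the bounded i.i.d. variables $\Lambda(\theta(r_l-y'))$. With probability at least $1-Ce^{-cn}$, the conditional probability of $S\ge0$ is at most $e^{-ni'}$, for some fixed $i'>i$. Adding $\mathbb P(W\le0)$ proves (a).

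For (b), the conditional mean of $S$ is at least $cn$ when $\varepsilon$ is small and $n$ is large. Near zero, $\Lambda(s)\le s+Cs^2$. Chernoff's bound with a small parameter gives $\mathbb P(S<0)\le e^{-cn}$. Again add $\mathbb P(W\le0)$. ∎

**Lemma C.4 (anti-concentration).** *Use the per-round or one-shot schedule, with $\overline Y=+\infty$ when $W\le0$.*

*(a) For each $\bar y<1$ there is $C$ such that $Q_n(y)\ge e^{-C(n+1)}$ for all data and all $y\le\bar y$.*

*(b) Let $G(\{y\})=0$ and $\eta>0$. There are $y'>y$ and a neighborhood $\mathcal U$ of $G$ such that $Q_n(y')\ge e^{-n(I(G,y)+\eta)}$ whenever $n$ is large and the empirical law lies in $\mathcal U$.*

*Proof.* (a) Under (L), make all weights nonpositive. Under (E), give one pseudo-reward $1$ a weight above $C'(n+1)$, for a large $C'$. With probability at least $1/2$, the other weights have total absolute value at most $C(n+1)$. An arm with no data points has $Q_0=1$.

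(b) It suffices to take any sequence with $n\to\infty$, empirical laws tending to $G$ and thresholds tending to $y$, and to show that $\liminf n^{-1}\log Q_n\ge-I(G,y)$. Here $Q_n=\mathbb P(S\ge0\text{ or }W\le0)$.

Cramér's theorem for closed half-lines gives $\liminf n^{-1}\log\mathbb P(W\le0)\ge-J_0$. When $\lambda=0$ and $J_0<\infty$, we use the fact that both pseudo-weights are nonpositive with positive probability.

It remains to treat $S\ge0$. Write $S=S'+S''$, where $S''$ is the contribution of the one-shot pseudo-rewards, and $S''=0$ if $\lambda>0$. Let
$$\Psi(a)=\sup_{\theta\ge0}\{\theta a-\Lambda_G(\theta)\}.$$
We first show that
$$\liminf n^{-1}\log\mathbb P(S'>na)\ge-\Psi(a')\qquad\text{for }a<a'.\tag{10}$$

Assume $\Psi(a')<\infty$ and take $a''\in(a,a')$. Define $\Lambda_{G,A}$ by replacing $\Lambda(s)$ with $\log\mathbb E[e^{s\omega};|\omega|\le A]$. Restrict every weight in $S'$ to $[-A,A]$. The function $\Lambda_{G,A}$ is finite and differentiable, so the Gärtner–Ellis theorem bounds the left side of (10) below by
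$$-\sup_{\theta\ge0}\{\theta a''-\Lambda_{G,A}(\theta)\}.$$
The concave function in braces is nonnegative at zero. As $A\to\infty$, it decreases to $\theta a''-\Lambda_G(\theta)$, which is negative at some large $\theta_0$ because $\Psi(a')<\infty$. For large $A$, the supremum is therefore taken over $[0,\theta_0]$. By compactness, it decreases to a value at most $\Psi(a'')\le\Psi(a')$. This proves (10).

*Case 1: $\lambda=0$ and (E).* Put $\bar\theta=\bar s/(1-y)$. There is $a\ge0$ with $\Psi(-a)+\bar\theta a=J$. Indeed, take $a=0$ if $\Psi(0)=J$. Otherwise $-\Lambda_G$ is finite and increasing at $\bar\theta$, and we take its right derivative there. For $\varepsilon>0$, (E) gives
$$\mathbb P\big(S''\ge n(a+\varepsilon)\big)\ge e^{-n\bar\theta(a+\varepsilon)-o(n)}.$$
Multiply this by the bound (10) for the independent event $S'>-n(a+\varepsilon)$. The resulting rate is at most $J+\bar\theta\varepsilon$. Let $\varepsilon\downarrow0$.

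*Case 2: $\lambda=0$, (L), $\omega\ge0$, and $G$ is carried by $[0,y)$.* Letting $\theta\to\infty$ gives $J=-\log\mathbb P(\omega=0)=J_0$. The bound for $W\le0$ suffices.

*Case 3: all remaining cases.* Now $\Theta=[0,\infty)$, and $\Lambda_G$ grows at least linearly. Under (E), we have $\lambda>0$, so $\Lambda_G$ is eventually infinite. Under (L), $\Lambda$ is bounded below and $\Lambda(s)\ge s$. This gives linear growth if $\lambda>0$ or $G((y,1])>0$. Otherwise $G$ is carried by $[0,y)$ and $\mathbb P(\omega<0)>0$, so $\Lambda(-s)$ grows linearly.

The convex function $\Psi$ is thus finite near zero, and hence continuous there. Since $S''/n\to0$ in probability, (10) with $0<a<a'\downarrow0$ gives a rate of at most $\Psi(0)=J$. ∎
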